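# GEOMETRIC SUBGRADIENTS AND THE SUM RULE IN LOCALLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar's rule for the Clarke subgradients of a sum is set in an arbitrary locally convex space. It requires one summand to be directionally Lipschitzian and the domains of the two subderivatives to overlap in a strong sense. The later rules of Ioffe and of Jourani and Thibault have a weaker, non-convex qualification and use smaller sets of subgradients, but they are theorems about Banach spaces.

We construct a non-convex normal cone for arbitrary subsets of a Hausdorff locally convex space. It generates Clarke's normal cone, and in Banach spaces it is Ioffe's geometric cone. The sum rule is proved under the non-convex qualification for functions that are lower semicontinuous at the point in question, one of them being directionally Lipschitzian. In a sequentially complete space that summand need only be compactly epi-Lipschitzian, provided both are lower semicontinuous near the point and the other is convex or has a boundedness property that is automatic in normed spaces. Among metrizable spaces, only Banach spaces allow every such summand to be paired with an arbitrary lower semicontinuous one.

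## 1. Introduction

Throughout, $E$ is a real Hausdorff locally convex space with dual $E^*$. Let $f_1,f_2\colon E\to[-\infty,\infty]$ be finite at $x$, and let $f=f_1+f_2$, with $\infty-\infty=\infty$. The main theorem of Rockafellar [**11**, Theorem 2] assumes that $f_2$ is directionally Lipschitzian at $x$ and that

$$\{y\mid f_1^\uparrow(x;y)<\infty\}\cap\operatorname{int}\{y\mid f_2^\uparrow(x;y)<\infty\}\neq\emptyset. \tag{1.1}$$

Its conclusions, for upper subderivatives and Clarke subgradients, are

$$f^\uparrow(x;y)\leqslant f_1^\uparrow(x;y)+f_2^\uparrow(x;y)\quad\text{for all }y, \tag{1.2}$$

$$\partial f(x)\subset\partial f_1(x)+\partial f_2(x). \tag{1.3}$$

A mild semicontinuity condition at $x$ is used tacitly in the proof. We state it in §4 and show that it cannot be omitted.

In finite dimensions the theorem was sharpened by Ward and Borwein [**13**] and, by means of non-convex normal cones, by Mordukhovich (see [**9**]) and Ioffe [**4**]. For lower semicontinuous (l.s.c.) functions on a Banach space, Ioffe [**6**] developed the geometric subdifferential $\partial_G$ and its singular counterpart $\partial_G^\infty$. In that theory (1.1) gives way to the weaker condition

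$$\partial_G^\infty f_1(x)\cap-\partial_G^\infty f_2(x)=\{0\}, \tag{1.4}$$

and the conclusion is

$$\partial_G f(x)\subset\partial_G f_1(x)+\partial_G f_2(x). \tag{1.5}$$

Jourani and Thibault [**8**] allowed $f_2$ to be merely compactly epi-Lipschitzian in the sense of Borwein and Strojwas [**3**]. Further Banach space rules rest on metric or tangential transversality [**1**, **2**, **7**].

These results depend on a complete norm, so they do not contain Rockafellar's theorem. Ioffe's approximate subdifferential $\partial_A$ does have a calculus in locally convex spaces [**5**]. For non-Lipschitzian functions, however, it can be larger than Clarke's subdifferential (see [**6**, **9**]), and so (1.2) cannot be recovered from it by taking convex hulls.

Our aim is to obtain the sharper rules in Rockafellar's original setting. In §2 we define geometric normals to an arbitrary set and prove that their polar is Clarke's tangent cone. In §3 we treat intersections. The main result, Theorem 4 in §4, derives (1.2) and (1.5) from (1.4) in two cases.

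In the first case $f_2$ is directionally Lipschitzian, and nothing is asked of $E$ or $f_1$ beyond the semicontinuity condition just mentioned. This contains Rockafellar's theorem. In the second case $E$ is sequentially complete, both functions are l.s.c. near $x$, $f_2$ is compactly epi-Lipschitzian, and $f_1$ is convex or 'boundedly epi-Lipschitzian'. This contains the rule of Jourani and Thibault. For l.s.c. functions on Banach spaces we claim nothing new. In §5 we show that the Banach space statement, taken as it stands, is false in every other metrizable locally convex space.

The use of distance functions and of restrictions to finite-dimensional subspaces comes from Ioffe's work. The new difficulty is that a point which is nearest to a given one in some seminorm may be far from it in $E$. We meet this by a localization built into the definition of a normal. In place of a variational principle in $E$, we use limits of rescaled distance functions.

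## 2. Geometric normals and subgradients

Let $\mathcal N(x)$ be the set of neighbourhoods of $x$ and $\mathcal P$ the set of continuous seminorms on $E$. For $p\in\mathcal P$ put $d_p(w,D)=\inf_{c\in D}p(w-c)$. A function $\varphi$ is *$p$-Lipschitzian* if $|\varphi(u)-\varphi(w)|\leqslant p(u-w)$ for all $u,w$.

Clarke's tangent cone $T_C(x)$, for $x\in C\subset E$, consists of the vectors $y$ such that, for every $p\in\mathcal P$,

$$t^{-1}d_p(c+ty,C)\to0\quad\text{as }c\to x\text{ in }C,\ t\downarrow0. \tag{2.1}$$

It is a closed convex cone, and its polar is denoted by $N_C(x)$. We use the following facts from [**12**], summarized in [**11**, §2]. If $f(x)$ is finite, the epigraph of $f^\uparrow(x;\cdot)$ is $T_{\operatorname{epi}f}(x,f(x))$, and

$$\partial f(x)=\{z\mid (z,-1)\in N_{\operatorname{epi}f}(x,f(x))\}.$$

This set is empty exactly when $f^\uparrow(x;0)=-\infty$. Otherwise its support function is $f^\uparrow(x;\cdot)$.

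For $p\in\mathcal P$, let $G_C^p(x)$ be the set of $z\in E^*$ with the following property. For every finite $F\subset E$ and $\varepsilon>0$ there exists $X\in\mathcal N(x)$ such that each neighbourhood of $(x,0)$ contains a pair $(c,t)\in C\times(0,\infty)$ with

$$d_p(c+tv,\,C\cap X)\geqslant t(\langle v,z\rangle-\varepsilon)\quad\text{for all }v\in F. \tag{2.2}$$

It matters that $X$ may depend on $F$ and $\varepsilon$, while $p$ may not. The *geometric normal cone* is

$$G_C(x)=\bigcup_{p\in\mathcal P}G_C^p(x).$$

For $f$ finite at $x$ we put

$$\partial_Gf(x)=\{z\mid(z,-1)\in G_{\operatorname{epi}f}(x,f(x))\},\qquad \partial_G^\infty f(x)=\{z\mid(z,0)\in G_{\operatorname{epi}f}(x,f(x))\}.$$

By an *approach* to $x$ in $C$ we mean a universal net $(c_\nu,t_\nu)$ in $C\times(0,\infty)$ converging to $(x,0)$. Every net has a universal subnet, and every real function that is eventually bounded along a universal net has a limit along it. Each approach therefore determines a *$p$-profile* of $C$,

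$$\gamma(v)=\sup_{X\in\mathcal N(x)}\gamma_X(v),\qquad \gamma_X(v)=\lim_\nu t_\nu^{-1}d_p(c_\nu+t_\nu v,\,C\cap X). \tag{2.3}$$

The functions $\gamma_X$ increase as $X$ shrinks. They and $\gamma$ are $p$-Lipschitzian and vanish at $0$. We write $\Gamma_C^p$ for the family of all $p$-profiles at $x$.

Let $\Phi$ be any family of $p$-Lipschitzian functions on $E$ vanishing at $0$. We call $z\in E^*$ a *slope* of $\Phi$, and write $z\in S(\Phi)$, if for every finite $F\subset E$ and $\varepsilon>0$ there exist $\varphi\in\Phi$, $u\in E$ and $s>0$ with

$$\varphi(u+sv)-\varphi(u)\geqslant s(\langle v,z\rangle-\varepsilon)\quad\text{for all }v\in F. \tag{2.4}$$

LEMMA 1. *Let $\Phi,\Phi_1,\Phi_2$ be families of $p$-Lipschitzian functions vanishing at $0$.*

(a) *For $\varphi\in\Phi$ and $y\in E$ there exists $z\in S(\Phi)$ with $\langle y,z\rangle\geqslant\varphi(y)$.*

(b) *Let $z\in E^*$. Suppose that for every finite $F$ and $\varepsilon>0$ there exist $\varphi_i\in\Phi_i$ with $\varphi_1+\varphi_2\geqslant\langle\cdot,z\rangle-\varepsilon$ on $F$. Then $z\in S(\Phi_1)+S(\Phi_2)$.*

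*Proof.* (a) Fix a finite set $F\ni y$ and $\varepsilon>0$, and let $L=\operatorname{span}F$. By the theorems of Rademacher and Fubini, $\varphi|_L$ is differentiable almost everywhere on almost every translate of the segment $[0,y]$ in $L$. Hence at some point it has a derivative $\ell$ with $\ell(y)\geqslant\varphi(y)-\varepsilon$. Extend $\ell$ to $z_{F,\varepsilon}\in E^*$ with $|z_{F,\varepsilon}|\leqslant p$. As $F$ increases and $\varepsilon\downarrow0$, this equicontinuous net has a weak\* cluster point $z$. It is a slope of $\Phi$, and $\langle y,z\rangle\geqslant\varphi(y)$.

(b) Only finitely many values of $\varphi$ occur in (2.4), so a family and its pointwise closure have the same slopes. By Tychonoff's theorem we may therefore assume that one pair $\varphi_i\in\Phi_i$ satisfies $\varphi_1+\varphi_2\geqslant\langle\cdot,z\rangle$ on all of $E$.

We now use the familiar doubling of variables. Given $F$ and $\varepsilon$, equip $L=\operatorname{span}F$ with a Euclidean norm such that $|v|\leqslant1$ on $F$. On $L\times L$ the function

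$$\varphi_1(u)+\varphi_2(w)-\langle u,z\rangle+|u-w|^2+\varepsilon|u|$$

is at least $|u-w|^2-p(u-w)+\varepsilon|u|$, so it attains its minimum at some $(u,w)$. Put $\ell(v)=2(u-w)\cdot v$. Varying $w$ and $u$ separately gives, for $v\in L$ and $s>0$,

$$\varphi_2(w+sv)-\varphi_2(w)\geqslant s\ell(v)-s^2|v|^2,$$

$$\varphi_1(u+sv)-\varphi_1(u)\geqslant s(\langle v,z\rangle-\ell(v))-s^2|v|^2-\varepsilon s|v|.$$

The first inequality implies $|\ell|\leqslant p$ on $L$. Extend $\ell$ and take a cluster point $z_2$ as in (a). The two inequalities, with $s=\varepsilon$, show that $z_2\in S(\Phi_2)$ and $z-z_2\in S(\Phi_1)$.

LEMMA 2. *For any set $C$ containing $x$, one has $S(\Gamma_C^p)\subset G_C^p(x)$.*

*Proof.* Let $z\in S(\Gamma_C^p)$ and fix $F$ and $\varepsilon$. Take a profile $\gamma$, a point $u$ and $s>0$ satisfying (2.4). Choose $X$ so that

$$\gamma_X(u+sv)>\gamma(u+sv)-s\varepsilon\quad\text{for all }v\in F.$$

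Along the approach defining $\gamma$, put $w_\nu=c_\nu+t_\nu u$ and $\tau_\nu=st_\nu$.

Let $X'\in\mathcal N(x)$ be arbitrary. Since $\gamma_{X'}(u)\leqslant\gamma(u)$, there is eventually a point $a_\nu\in C\cap X'$ with $p(w_\nu-a_\nu)<t_\nu(\gamma(u)+s\varepsilon)$. Then eventually, for all $v\in F$,

$$\begin{aligned}d_p(a_\nu+\tau_\nu v,C\cap X)&\geqslant d_p(w_\nu+\tau_\nu v,C\cap X)-p(w_\nu-a_\nu)\\&\geqslant t_\nu[\gamma(u+sv)-\gamma(u)-2s\varepsilon]\geqslant\tau_\nu(\langle v,z\rangle-3\varepsilon).\end{aligned}$$

As $X$ does not depend on $X'$, this proves that $z\in G_C^p(x)$.

THEOREM 1. *For every set $C\subset E$ and every $x\in C$,*

$$T_C(x)=\{y\mid\langle y,z\rangle\leqslant0\text{ for all }z\in G_C(x)\}. \tag{2.5}$$

*Consequently $N_C(x)$ is the weak\*-closed convex hull of $G_C(x)$.*

*Proof.* Let $y\in T_C(x)$. If $V$ is a sufficiently small neighbourhood of $0$, then $c+t(y+V)\subset X$ for all $(c,t)$ near $(x,0)$. Hence (2.1) remains true with $C\cap X$ in place of $C$, for any $X\in\mathcal N(x)$. Taking $F=\{y\}$ in (2.2), we get $\langle y,z\rangle\leqslant0$ for all $z\in G_C(x)$.

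If $y\notin T_C(x)$, some $p$-profile has $\gamma(y)>0$. Lemmas 1(a) and 2 then give $z\in G_C^p(x)$ with $\langle y,z\rangle>0$. The last assertion follows from the bipolar theorem, since $G_C(x)$ is a cone containing $0$.

COROLLARY. *One always has $\partial_Gf(x)\subset\partial f(x)$, with equality if $f$ is convex. If $f$ has a finite local minimum at $x$, then $0\in\partial_Gf(x)$.*

*Proof.* The inclusion comes from Theorem 1. If $\langle\cdot,z\rangle$ has a local maximum on $C$ at $x$, then (2.2) holds with $c=x$, $p=|\langle\cdot,z\rangle|$ and $X$ small, so $z\in G_C(x)$. Applied to $\operatorname{epi}f$, this gives the other assertions.

In a Banach space, Ioffe's geometric cone is the cone generated by $\partial_A$ of the distance function. We use the version without weak\* closure, called the nucleus in [**6**]. Recall that for Lipschitzian $g$ the relation $z\in\partial_Ag(x)$ has the following meaning. For every finite-dimensional subspace $L$ there are $w$ arbitrarily near $x$ and $z'$ arbitrarily weak\*-near $z$ with

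$$\liminf_{t\downarrow0}t^{-1}[g(w+tv)-g(w)]\geqslant\langle v,z'\rangle\quad\text{for all }v\in L. \tag{2.6}$$

PROPOSITION 1. *Let $E$ be normed, $p=\lambda\|\cdot\|$ with $\lambda>0$, and $g=d_p(\cdot,C)$. Then $G_C^p(x)=\partial_Ag(x)$. In Banach spaces $G_C(x)$ is therefore Ioffe's cone.*

*Proof.* Here $g$ agrees with $d_p(\cdot,C\cap X)$ near $x$, so $X$ may be ignored in (2.2).

Let $z\in\partial_Ag(x)$. Given $F$ and $\varepsilon$, there are pairs $(w,t)$ arbitrarily near $(x,0)$ with $g(w+tv)-g(w)\geqslant t(\langle v,z\rangle-\varepsilon)$ on $F$. Any $c\in C$ with $p(w-c)\leqslant g(w)+t\varepsilon$ is also near $x$, and it satisfies (2.2) with $2\varepsilon$.

Conversely, let $z\in G_C^p(x)$, let $L$ carry a Euclidean norm, and let $0<\varepsilon<1$. Applying (2.2) to a sufficiently dense finite subset of the unit ball of $L$, we find $(c,t)$ arbitrarily near $(x,0)$ with

$$t^{-1}g(c+tv)-\langle v,z\rangle\geqslant-\varepsilon$$

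throughout that ball. The left side plus $\sqrt\varepsilon\,|v|^2$ vanishes at $0$, so it attains its minimum over the ball at an interior point $\bar v$. Thus (2.6) holds at $w=c+t\bar v$ with $\langle v,z'\rangle=\langle v,z\rangle-2\sqrt\varepsilon\,\bar v\cdot Pv$, where $P$ is a fixed continuous projection onto $L$. Now let $\varepsilon\downarrow0$.

PROPOSITION 2. *Let $E'$ be another locally convex space, $x\in C\subset E$ and $x'\in C'\subset E'$.*

(a) *One has $G_{C\times C'}(x,x')\subset G_C(x)\times G_{C'}(x')$.*

(b) *Let $A\colon E'\to E$ be continuous and linear, with $A(C')\subset C$ and $Ax'=x$. Suppose that $A(C'\cap X')$ is a neighbourhood of $x$ relative to $C$ for each $X'\in\mathcal N(x')$. Then $A^*G_C(x)\subset G_{C'}(x')$.*

*Proof.* For (a), let $q$ be a continuous seminorm on $E\times E'$ and $p=q(\cdot,0)$. If $c'\in C'\cap X'$, then

$$d_q\big((c+tv,c'),(C\cap X)\times(C'\cap X')\big)\leqslant d_p(c+tv,C\cap X).$$

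So (2.2) for directions $(v,0)$ passes to the first factor, and the second factor is treated likewise.

For (b), points $c\in C$ near $x$ can be written as $Ac'$ with $c'\in C'$ near $x'$. Apply (2.2) to $A(F)$ and use

$$d_{p\circ A}(c'+tv,C'\cap A^{-1}X)\geqslant d_p(c+tAv,C\cap X).$$

REMARK. Passing to the normed quotients of $E$ can destroy tangent vectors, so it gives no direct reduction to the normed case. In $\mathbf R^{\mathbf N}$, with unit vectors $e_0,e_1,\dots$ and seminorms $p_N(w)=\max_{i\leqslant N}|w_i|$, let

$$C=\mathbf Re_0\cup\{j^{-1}e_n+je_{n+1}\mid j,n\geqslant1\}.$$

Every point of $C$ with $p_{N+1}<1$ is at $p_N$-distance $0$ from $\mathbf Re_0$, so $e_0\in T_C(0)$. For $N\geqslant1$, however, the image of $C$ in $E/\ker p_N$ has the isolated points $j^{-1}e_N$. Its tangent cone at $0$ is therefore $\{0\}$.

## 3. The intersection of two sets

Let $x\in C=C_1\cap C_2$. We call $C_1$ and $C_2$ *subtransversal* at $x$ if for every $p\in\mathcal P$ there exists $q\in\mathcal P$ with the following property: for every $X\in\mathcal N(x)$ there exists $X'\in\mathcal N(x)$ such that

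$$d_p(c_1,C\cap X)\leqslant q(c_1-c_2)\quad\text{for all }c_1\in C_1\cap X',\ c_2\in C_2\cap X'. \tag{3.1}$$

By the triangle inequality, (3.1) implies

$$d_p(w,C\cap X)\leqslant d_{p+q}(w,C_1\cap X')+d_{p+q}(w,C_2\cap X')\quad\text{for all }w\in E. \tag{3.2}$$

In normed spaces this is the usual notion [**1**, **7**]. For closed sets in Banach spaces the next theorem is Ioffe's [**7**, Theorem 7.13].

THEOREM 2. *If $C_1$ and $C_2$ are subtransversal at $x$, then*

$$G_C(x)\subset G_{C_1}(x)+G_{C_2}(x),\qquad T_C(x)\supset T_{C_1}(x)\cap T_{C_2}(x). \tag{3.3}$$

*Proof.* Let $z\in G_C^p(x)$ and take $q$ as in (3.1). Given $F$ and $\varepsilon$, some approach in $C$ has a $p$-profile $\gamma$ with $\gamma\geqslant\langle\cdot,z\rangle-\varepsilon$ on $F$. The same approach determines $(p+q)$-profiles $\gamma_i$ of $C_i$, and $\gamma\leqslant\gamma_1+\gamma_2$ by (3.2). Lemmas 1(b) and 2 give the first inclusion. The second follows from it by Theorem 1.

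We now seek criteria in terms of normals at the single point $x$. A set $D$ is *epi-Lipschitzian* at $x\in D$ if there exist $X_0\in\mathcal N(x)$, $V\in\mathcal N(0)$, $\lambda_0>0$ and $e\in E$ such that

$$(D\cap X_0)+t(e+V)\subset D\quad\text{for }0<t<\lambda_0. \tag{3.4}$$

It is *compactly epi-Lipschitzian* [**3**] if instead, for some compact set $K$,

$$(D\cap X_0)+tV\subset D+tK\quad\text{for }0<t<\lambda_0. \tag{3.5}$$

Closed subspaces of finite codimension are examples. If (3.5) holds with $K$ merely bounded, we call $D$ *boundedly epi-Lipschitzian*. In a normed space every set has this last property, since $V$ and $K$ can both be the unit ball.

THEOREM 3. *Let $x\in C_1\cap C_2$, and suppose that*

$$G_{C_1}(x)\cap-G_{C_2}(x)=\{0\}. \tag{3.6}$$

*Assume one of the following:*

(a) *$C_2$ is epi-Lipschitzian at $x$;*

(b) *$E$ is sequentially complete, both sets are closed relative to a neighbourhood of $x$, $C_2$ is compactly epi-Lipschitzian at $x$, and $C_1$ is either convex or boundedly epi-Lipschitzian at $x$.*

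*Then $C_1$ and $C_2$ are subtransversal at $x$, and (3.3) holds.*

*Proof.* If $x\in\operatorname{int}C_2$, then (3.1) holds with $X'=X\cap C_2$. Suppose therefore that $x\notin\operatorname{int}C_2$. We describe $C_2$ by a Lipschitzian function $h$, and then show that (3.6) forces $h$ to decrease along $C_1$.

*Step 1: the function $h$.* We construct $p_0\in\mathcal P$, an open $X_1\in\mathcal N(x)$, a precompact set $K$ and a function $h$ such that

$$h\text{ is }p_0\text{-Lipschitzian on }X_1,\qquad h(x)=0,\qquad h\leqslant0\text{ on }C_2\cap X_1. \tag{3.7}$$

In case (a) we use the representation of an epi-Lipschitzian set by a Lipschitzian function (compare [**10**]). Take (3.4) for $C_2$ with $V=\{p_0\leqslant1\}$. Then $e\neq0$, and by enlarging $p_0$ we arrange that $p_0(e)\geqslant2$. Choose $X_1\subset X_0$ on which $p_0(\cdot-x)<\lambda_0/2$. Put $K=\{-e\}$ and

$$h(w)=\inf\{\sigma+p_0(w+\sigma e-c)\mid\sigma\in\mathbf R,\ c\in C_2\cap X_1\}.$$

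The expression being minimized is at least $|\sigma|-p_0(w-c)$. Hence $h$ is finite and $p_0$-Lipschitzian on $E$. Clearly $h\leqslant0$ on $C_2\cap X_1$. Moreover,

$$h(w+se)=h(w)-s\quad(s\in\mathbf R),\qquad\{w\in X_1\mid h(w)<0\}\subset C_2. \tag{3.8}$$

To see the inclusion, suppose the expression is negative at $(\sigma,c)$. Then $\sigma<0$, $|\sigma|<p_0(w-c)<\lambda_0$, and $w\in c+|\sigma|(e+V)\subset C_2$. Since $x\notin\operatorname{int}C_2$, it follows that $h(x)=0$.

In case (b), take (3.5) for $C_2$ with $V=\{p_0\leqslant1\}$ and with both sets $C_i\cap X_0$ closed. If $C_1$ is not convex, let the same $X_0$, $V$, $\lambda_0$ serve for $C_1$, with a bounded set $B_1$ in place of $K$. Replace $K$ by its absolutely convex hull, which is precompact, and put

$$h(w)=\inf\{r>0\mid w\in C_2+rK\}.$$

Then

$$h(w+sk)\leqslant h(w)+s\quad\text{for }k\in K,\ s\geqslant0. \tag{3.9}$$

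By (3.5), $h(w)\leqslant p_0(w-c)$ whenever $c\in C_2\cap X_0$ and $p_0(w-c)<\lambda_0$.

Choose $\rho\in(0,\lambda_0/2)$ and $X_1$ so that $X_1+\rho K\subset X_0$ and $p_0(\cdot-x)<\rho$ on $X_1$. Let $w,w'\in X_1$. Then $h(w)<\rho$, and for $h(w)<r<\rho$ we can write $w=c+rk$ with $c\in C_2\cap X_0$ and $k\in K$. Therefore

$$h(w')\leqslant r+h(c+w'-w)\leqslant r+p_0(w'-w).$$

This proves (3.7). Since $K$ is bounded and $C_2\cap X_0$ is closed, the same representation shows that every zero of $h$ in $X_1$ lies in $C_2$.

*Step 2: the slopes of $h$ are non-zero normals.* Let $\Phi$ consist of the functions

$$\varphi(v)=\lim_\nu t_\nu^{-1}[h(c_\nu+t_\nu v)-h(c_\nu)] \tag{3.10}$$

arising from approaches to $x$ in $E$. In case (b) we admit only approaches with $h(c_\nu)/t_\nu\to\infty$. We claim that

$$S(\Phi)\subset G_{C_2}(x)\setminus\{0\}. \tag{3.11}$$

Let $z\in S(\Phi)$ and $0<\varepsilon<\frac14$. Let $F$ be any finite set so large that each point of $-K$ is within $p_0$-distance $\varepsilon$ of a point of $F$. Take $\varphi,u,s$ as in (2.4), and put

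$$w_\nu=c_\nu+t_\nu u,\qquad\tau_\nu=st_\nu,\qquad\rho_\nu=h(w_\nu)+\varepsilon\tau_\nu.$$

Then $w_\nu\to x$, $\rho_\nu\to0$, and eventually

$$h(w_\nu+\tau_\nu v)-\rho_\nu\geqslant\tau_\nu(\langle v,z\rangle-3\varepsilon)\quad\text{for all }v\in F. \tag{3.12}$$

Eventually there is also $k_\nu\in K$ such that $a_\nu=w_\nu-\rho_\nu k_\nu$ belongs to $C_2$ and

$$h(a_\nu+\tau_\nu v)\geqslant h(w_\nu+\tau_\nu v)-\rho_\nu\quad(v\in F),\qquad h(w_\nu-\tau_\nu k_\nu)\leqslant\rho_\nu-\tau_\nu. \tag{3.13}$$

In case (a) this follows from (3.8), with $k_\nu=-e$. In case (b) the definition of $h$ supplies $k_\nu$, and (3.9) gives the first inequality. The second holds because $h(w_\nu)/\tau_\nu\to\infty$, so that $w_\nu-\tau_\nu k_\nu=a_\nu+(\rho_\nu-\tau_\nu)k_\nu$ with $\rho_\nu>\tau_\nu$.

Now $a_\nu\to x$, and $d_{p_0}(\cdot,C_2\cap X_1)\geqslant h$ on $X_1$ by (3.7). Hence (3.12) and (3.13) give (2.2) at $(a_\nu,\tau_\nu)$, with $3\varepsilon$ in place of $\varepsilon$. Thus $z\in G_{C_2}^{p_0}(x)$.

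Next choose $v\in F$ with $p_0(v+k_\nu)\leqslant\varepsilon$. By (3.13), the left side of (3.12) is then at most $\tau_\nu(\varepsilon-1)$. So $\langle v,z\rangle\leqslant4\varepsilon-1<0$, and $z\neq0$. This proves (3.11).

Together with Lemma 2 and (3.6), it shows that

$$0\notin S(\Phi)+S(\Gamma_{C_1}^p)\quad\text{for every }p\in\mathcal P. \tag{3.14}$$

*Step 3: case (a).* It suffices to consider $p\geqslant p_0$. We claim that some $\delta>0$ has the following property. For every $X\in\mathcal N(x)$ and all $(c,t)\in C_1\times(0,\infty)$ sufficiently near $(x,0)$, there exists

$$c'\in C_1\cap X\quad\text{with}\quad p(c'-c)\leqslant t,\quad h(c')\leqslant h(c)-\delta t. \tag{3.15}$$

Suppose not. Given $F$ and $\varepsilon$, choose $R>2\max_Fp$ and use the failure of the property for $\delta=\varepsilon/R$. After rescaling $t$, we obtain $X$ and an approach $(c_\nu,t_\nu)$ in $C_1$ such that

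$$h(c')>h(c_\nu)-\varepsilon t_\nu\quad\text{whenever }c'\in C_1\cap X,\ p(c'-c_\nu)\leqslant Rt_\nu.$$

Let $v\in F$ and $w=c_\nu+t_\nu v$. Eventually $c_\nu\in X$, and then only such points $c'$ are needed in computing $d_p(w,C_1\cap X)$. Since $h(w)+p(w-c')\geqslant h(c')$, we get

$$h(w)-h(c_\nu)+d_p(w,C_1\cap X)\geqslant-\varepsilon t_\nu.$$

The function (3.10) and the $p$-profile $\gamma$ of this approach thus satisfy $\varphi+\gamma\geqslant-\varepsilon$ on $F$. By Lemma 1(b) this contradicts (3.14), and the claim is proved.

Given $X$, which we may take inside $X_1$, choose $X'\subset X_1$ and $\lambda>0$ so that (3.15) is available for $c\in C_1\cap X'$ and $0<t<\lambda$. Shrink $X'$ until its $p$-diameter is less than $\delta\lambda$. Let $c_i\in C_i\cap X'$, so that $h(c_1)\leqslant p(c_1-c_2)$. If $p(c_1-c_2)/\delta<t<\lambda$, the point $c'$ associated with $(c_1,t)$ has $h(c')<0$. By (3.8) it lies in $C_1\cap C_2\cap X$. Hence (3.1) holds with $q=p/\delta$.

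*Step 4: descent in case (b).* Here the descent has to be repeated, so we need steps of bounded rather than merely $p$-bounded size. We claim that there exist a bounded absolutely convex set $B$, a number $\delta\in(0,1)$ and a neighbourhood $X_2\subset X_1$ of $x$ with the following property. For each $c\in C_1\cap X_2$ with $h(c)>0$ there exists

$$c'\in C_1\quad\text{with}\quad c'-c\in h(c)\big(B+[0,1](x-c)\big),\quad h(c')\leqslant(1-\delta)h(c). \tag{3.16}$$

Suppose not. For each triple $\nu=(B,\delta,X_2)$ choose a point $c_\nu$ at which the property fails, and put $t_\nu=\sqrt{\delta_\nu}\,h(c_\nu)$. Direct the triples by letting $B$ increase, $\delta$ decrease and $X_2$ shrink, and pass to a universal subnet. The resulting approach defines a function $\varphi\in\Phi$.

Suppose that eventually $c_\nu+t_\nu y_\nu\in C_1$, where $y_\nu\in B'+[0,\mu](x-c_\nu)$ for a fixed bounded set $B'$ and a fixed $\mu\geqslant0$. Since $t_\nu/h(c_\nu)\to0$, these points eventually meet the restriction on $c'-c$ in (3.16). Consequently

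$$h(c_\nu+t_\nu y_\nu)-h(c_\nu)>-\sqrt{\delta_\nu}\,t_\nu.$$

The points also converge to $x$, so (3.7) yields

$$\varphi(v)\geqslant-\limsup_\nu p_0(v-y_\nu)\quad\text{for all }v\in E. \tag{3.17}$$

If $C_1$ is convex, take $y_\nu=\mu(d-c_\nu)$ with $d\in C_1$ and $\mu>0$. Then $\varphi(v)\geqslant-p_0(v-\mu(d-x))$ for all such $d$ and $\mu$. Hence $\varphi+\gamma\geqslant0$, where $\gamma$ is the $p_0$-profile of $C_1$ along $(x,t_\nu)$.

Otherwise let $\gamma$ be the $p_0$-profile of $C_1$ along $(c_\nu,t_\nu)$, and let $\eta>\gamma(v)$. Eventually

$$c_\nu+t_\nu v\in(C_1\cap X_0)+t_\nu\eta V\subset C_1+t_\nu\eta B_1,$$

so we can take $y_\nu\in v-\eta B_1$. With $M=1+\sup_{B_1}p_0$, inequality (3.17) gives $\varphi+M\gamma\geqslant0$, and $M\gamma$ is an $Mp_0$-profile.

In either event Lemma 1(b) contradicts (3.14). This proves the claim.

*Step 5: iteration in case (b).* We finish by successive approximation of Lyusternik–Graves type. Given $p$ and $X$, choose a closed absolutely convex $U\in\mathcal N(0)$ with $x+2U\subset X\cap X_2$ and $p\leqslant\frac12$ on $U$. Choose a neighbourhood $X'\subset x+U$ of $x$ so small that $h(w)\leqslant1$ and $\delta^{-1}h(w)B\subset U$ for $w\in X'$.

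Let $c_i\in C_i\cap X'$. Starting from $w_0=c_1$, apply (3.16) repeatedly, keeping the point fixed if $h$ vanishes. With $r_n=h(w_n)$ this gives

$$w_{n+1}=w_n+r_n\big(b_n+\theta_n(x-w_n)\big),\qquad b_n\in B,\quad\theta_n\in[0,1],\quad r_n\leqslant(1-\delta)^nr_0.$$

The construction can always be continued, because by induction

$$w_n-x\in[0,1](w_0-x)+(r_0+\dots+r_{n-1})B\subset2U.$$

The sequence is bounded, so $w_{n+1}-w_n$ lies in $r_n$ times a fixed bounded set. It is therefore a Cauchy sequence. Its limit $w$ lies in $C_1\cap(x+2U)$ and has $h(w)=0$, so $w\in C_1\cap C_2\cap X$. Finally $r_0\leqslant p_0(c_1-c_2)$ by (3.7), whence

$$p(w-c_1)\leqslant\delta^{-1}\Big(1+\sup_Bp\Big)\,p_0(c_1-c_2).$$

This is (3.1), with $q$ independent of $X$. Theorem 2 now gives (3.3).

REMARK. Already in case (a), condition (3.6) admits sets that violate the condition $T_{C_1}(x)\cap\operatorname{int}T_{C_2}(x)\neq\emptyset$ of [**11**]. Let $z_1,\dots,z_m\in E^*$ be linearly independent, and let $C_2$ be the union of the half-spaces $H_j=\{\langle\cdot,z_j\rangle\geqslant0\}$. This set is epi-Lipschitzian at $0$, and its tangent cone there is $\bigcap_jH_j$.

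Each $z\in G_{C_2}(0)$ lies on one of the rays $-\mathbf R_+z_j$. Otherwise there would be $v_j\in H_j$ with $\langle v_j,z\rangle=1$, and (2.2) would fail for $F=\{v_1,\dots,v_m\}$. Thus (3.6) holds as soon as each $z_j$ is positive on some tangent vector to $C_1$. The condition of [**11**] asks for one tangent vector on which all of them are positive. For $m=2$, a line through $0$ on which $z_1=-z_2\not\equiv0$ meets the first requirement and not the second.

## 4. Subgradients of a sum

A function finite at $x$ is *directionally Lipschitzian* there if its epigraph is epi-Lipschitzian at $(x,f(x))$. This restates [**11**, (2.13)]. Compactly and boundedly epi-Lipschitzian functions are defined through their epigraphs in the same way. As in [**11**], $f$ is *subdifferentially regular* at $x$ if

$$f^\uparrow(x;y)=\liminf_{y'\to y,\ t\downarrow0}t^{-1}[f(x+ty')-f(x)]\quad\text{for all }y.$$

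For $f=f_1+f_2$, the semicontinuity condition announced in §1 is

$$\limsup f_i(x')\leqslant f_i(x)\quad\text{as }(x',\alpha')\to(x,f(x))\text{ in }\operatorname{epi}f\qquad(i=1,2). \tag{4.1}$$

It holds if both functions are l.s.c. at the single point $x$. It also holds if one of them is continuous at $x$ and the other is arbitrary.

THEOREM 4. *Let $f=f_1+f_2$, where $f_1$ and $f_2$ are finite at $x$ and*

$$\partial_G^\infty f_1(x)\cap-\partial_G^\infty f_2(x)=\{0\}. \tag{4.2}$$

*Assume one of the following:*

(a) *$f_2$ is directionally Lipschitzian at $x$, and (4.1) holds;*

(b) *$E$ is sequentially complete, both functions are l.s.c. on a neighbourhood of $x$, $f_2$ is compactly epi-Lipschitzian at $x$, and $f_1$ is either convex or boundedly epi-Lipschitzian at $x$.*

*Then*

$$\partial_Gf(x)\subset\partial_Gf_1(x)+\partial_Gf_2(x),\qquad\partial_G^\infty f(x)\subset\partial_G^\infty f_1(x)+\partial_G^\infty f_2(x), \tag{4.3}$$

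$$f^\uparrow(x;y)\leqslant f_1^\uparrow(x;y)+f_2^\uparrow(x;y)\quad\text{for all }y, \tag{4.4}$$

$$\partial f(x)\subset\operatorname{cl}^*[\partial f_1(x)+\partial f_2(x)], \tag{4.5}$$

*where $\operatorname{cl}^*$ denotes weak\* closure.*

*If both summands are subdifferentially regular at $x$, then (4.5) is an equality. If, further, $\partial f_1(x)$ and $\partial f_2(x)$ are non-empty, then (4.4) is an equality and $f$ is subdifferentially regular at $x$.*

*Proof.* In $E\times\mathbf R^2$ put

$$C_i=\{(x',\alpha_1,\alpha_2)\mid\alpha_i\geqslant f_i(x')\},\qquad\xi=(x,f_1(x),f_2(x)).$$

Write $G_i=G_{\operatorname{epi}f_i}(x,f_i(x))$. The only geometric normal to $\mathbf R$ is $0$, so Proposition 2(a) gives

$$G_{C_1}(\xi)\subset\{(z,\beta,0)\mid(z,\beta)\in G_1\},\qquad G_{C_2}(\xi)\subset\{(z,0,\beta)\mid(z,\beta)\in G_2\}. \tag{4.6}$$

Hence (4.2) implies (3.6). The remaining hypotheses pass from the epigraphs to their products with $\mathbf R$. By Theorem 3, therefore, (3.3) holds at $\xi$.

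Let $A(x',\alpha_1,\alpha_2)=(x',\alpha_1+\alpha_2)$. This maps $C_1\cap C_2$ into $\operatorname{epi}f$, and we check the neighbourhood condition of Proposition 2(b). Condition (4.1) holds in both cases. Given $\varepsilon>0$, all $(x',\alpha')\in\operatorname{epi}f$ near $(x,f(x))$ thus satisfy

$$f_i(x')\leqslant f_i(x)+\varepsilon\quad(i=1,2),\qquad|\alpha'-f(x)|\leqslant\varepsilon.$$

The real numbers between $f_1(x')$ and $\alpha'-f_2(x')$ form a non-empty closed interval. Let $\alpha_1$ be its point nearest to $f_1(x)$, and let $\alpha_2=\alpha'-\alpha_1$. Then $(x',\alpha_1,\alpha_2)\in C_1\cap C_2$, with $|\alpha_1-f_1(x)|\leqslant2\varepsilon$ and $|\alpha_2-f_2(x)|\leqslant3\varepsilon$, as required.

Now let $(z,\beta)\in G_{\operatorname{epi}f}(x,f(x))$. By Proposition 2(b), $(z,\beta,\beta)\in G_{C_1\cap C_2}(\xi)$. From (3.3) and (4.6) we obtain

$$z=z_1+z_2\quad\text{with}\quad(z_1,\beta)\in G_1,\quad(z_2,\beta)\in G_2. \tag{4.7}$$

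The cases $\beta=-1$ and $\beta=0$ are (4.3).

Write $l_i=f_i^\uparrow(x;\cdot)$. If $\eta_i\geqslant l_i(y)$ are real numbers, then $(y,\eta_i)$ is tangent to $\operatorname{epi}f_i$. By (4.7) and Theorem 1, $\langle y,z\rangle+\beta(\eta_1+\eta_2)\leqslant0$ for every geometric normal $(z,\beta)$ to $\operatorname{epi}f$. Theorem 1 then shows that $(y,\eta_1+\eta_2)$ is tangent to $\operatorname{epi}f$. This proves (4.4).

The rest follows [**11**]. If one of the sets $\partial f_i(x)$ is empty, (4.4) gives $f^\uparrow(x;0)=-\infty$, and both sides of (4.5) are empty. Otherwise $l_1+l_2$ is the support function of $\partial f_1(x)+\partial f_2(x)$, so (4.4) implies (4.5). In that case neither $l_i$ takes the value $-\infty$, and regularity of the summands gives

$$l_1(y)+l_2(y)\leqslant\liminf_{y'\to y,\ t\downarrow0}t^{-1}[f(x+ty')-f(x)]\leqslant f^\uparrow(x;y).$$

Combined with (4.4), this yields the assertions about equality and regularity.

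COROLLARY 1 (Rockafellar [**11**, Theorem 2]). *Suppose that $f_2$ is directionally Lipschitzian at $x$ and that (1.1) and (4.1) hold. Then all the conclusions of Theorem 4 are valid, and the sum in (4.5) is already weak\*-closed.*

*Proof.* Let $D_i=\{y\mid l_i(y)<\infty\}$, and suppose that $z\in\partial_G^\infty f_2(x)$ and $-z\in\partial_G^\infty f_1(x)$. By Theorem 1, $z\leqslant0$ on $D_2$ and $z\geqslant0$ on $D_1$. By (1.1), $z$ attains its maximum over $D_2$ at an interior point, so $z=0$. Thus (4.2) holds.

The function $l_2$ is locally bounded above on $\operatorname{int}D_2$ [**12**, Theorem 3]. If both sets $\partial f_i(x)$ are non-empty, the convex sum rule therefore identifies their sum with the weak\*-closed set $\partial(l_1+l_2)(0)$.

COROLLARY 2 (compare Ioffe [**6**], Jourani and Thibault [**8**]). *Let $E$ be a Banach space. Suppose that $f_1$ and $f_2$ are l.s.c. near $x$, that $f_2$ is compactly epi-Lipschitzian at $x$, and that (4.2) holds. Then (4.3)–(4.5) hold, with $\partial_G$ in Ioffe's sense.*

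*Proof.* In a normed space $f_1$ is automatically boundedly epi-Lipschitzian. Apply case (b) and Proposition 1.

REMARK 1. The proof of Theorem 4 shows that its conclusions hold whenever (4.1) is satisfied and the sets $C_1,C_2$ are subtransversal at $\xi$. Criteria for subtransversality such as those of [**1**, **2**] can therefore be used as well.

REMARK 2. Condition (4.1) enters the proof in [**11**] just after formula (4.9) of that paper, where $\alpha'$ is split into two parts. Without it, (1.2) can fail under (1.1). On $\mathbf R^2$ let $P=\{(a,b)\mid b\geqslant|a|\}$ and

$$f_1(a,b)=\begin{cases}0&\text{on }P,\\1+b&\text{elsewhere,}\end{cases}\qquad f_2(a,b)=\begin{cases}-1&\text{if }b>-|a|,\\0&\text{otherwise.}\end{cases}$$

Near the origin, $\operatorname{epi}f_1$ coincides with $P\times[0,\infty)$, so $f_1^\uparrow(0;\cdot)=0$ on $P$. The function $f_2$ does not increase under translation by elements of $P$. It is therefore directionally Lipschitzian at $0$, with $f_2^\uparrow(0;\cdot)\leqslant0$ on $P$. Thus $y=(0,1)$ belongs to the set in (1.1). But $f(a,b)=b$ on the open set $|b|<|a|$, and $f(0)=0$, so $f^\uparrow(0;y)\geqslant1$.

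## 5. Limits to further extension

Theorem 4 asks more outside Banach spaces than Corollary 2 does within them. Some such requirement is unavoidable.

THEOREM 5. (a) *Let $E$ be metrizable but not normable. Let $C_2$ be any set with empty interior, and let $x\in C_2$ satisfy $T_{C_2}(x)\neq\{0\}$. Then there is a closed set $C_1\ni x$ with $T_{C_1}(x)=E$, and hence satisfying (3.6), for which both inclusions in (3.3) fail.*

(b) *Let $E$ be an incomplete normed space. Then there are a closed set $C_1$ and a closed hyperplane $C_2$ that satisfy (3.6) at $0$ and for which both inclusions in (3.3) fail.*

*Proof.* The first inclusion in (3.3) implies the second, so it is enough to refute the second.

(a) Take $x=0$. Choose $y\in T_{C_2}(0)$ and $z\in E^*$ with $\langle y,z\rangle=1$.

For each $p\in\mathcal P$ we first construct a closed set $D_p$ that misses $C_2$ and has $d_p(\cdot,D_p)\equiv0$. Since $E$ is not normable, some $q\in\mathcal P$ is unbounded on $\{p<1\}$, and hence on every open $p$-ball. For each $k\geqslant1$ choose a maximal set whose points are at mutual $p$-distance at least $3/k$. Replace each of its points $a$ by a point $a'$ with

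$$p(a'-a)<1/k,\qquad q(a')>k,\qquad a'\notin C_2.$$

This is possible because the first two conditions define a non-empty open set. The new points are at mutual $p$-distance at least $1/k$, so they form a closed set. Every point of $E$ is within $p$-distance $4/k$ of this set. Let $D_p$ be the union of these sets over $k$. The condition on $q$ makes the union locally finite, so $D_p$ is closed.

Let $p_1\leqslant p_2\leqslant\cdots$ define the topology of $E$, with $p_1\geqslant|\langle\cdot,z\rangle|$. Put

$$C_1=\ker z\ \cup\ \bigcup_{n\geqslant1}\{w\in D_{p_n}\mid|\langle w,z\rangle|\leqslant1/n\}.$$

The union is locally finite outside $\ker z$, so $C_1$ is closed. Also $d_{p_n}(w,C_1)=0$ whenever $|\langle w,z\rangle|<1/n$. Hence $T_{C_1}(0)=E$, and $G_{C_1}(0)=\{0\}$ by Theorem 1. But $C_1\cap C_2\subset\ker z$, so $y$ is not tangent to $C_1\cap C_2$.

(b) Write $E=\mathbf R^2\times E_0$, with an equivalent product norm. Choose $\hat g$ in the completion of $E_0$ but not in $E_0$, and let

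$$C_1=\{(a,b,g)\in E\mid\|g-a^2\hat g\|\leqslant|ab|\},\qquad C_2=\{(a,b,g)\in E\mid b=0\}.$$

Both sets are closed, and $C_1\cap C_2=\{0\}$. For $(a,b,g)\in C_1$ we have

$$\operatorname{dist}\big((a',b',g),C_1\big)\leqslant|a'^2-a^2|\,\|\hat g\|+|a'b'-ab|.$$

When $a'b'\neq0$, this holds because $E_0$ is dense in the ball with centre $a'^2\hat g$ and radius $|a'b'|$. The remaining case follows by continuity.

The estimate shows that $T_{C_1}(0)\supset\mathbf R^2\times\{0\}$. By Theorem 1, geometric normals to $C_1$ vanish on $(0,1,0)$, while those to $C_2$ vanish on $C_2$. So (3.6) holds. The vector $(1,0,0)$ is tangent to both sets but not to their intersection.

COROLLARY 1. *For a metrizable locally convex space $E$, the following are equivalent:*

(a) *inequality (4.4) holds whenever $f_1$ and $f_2$ are l.s.c. and finite at $x$, $f_2$ is compactly epi-Lipschitzian at $x$, and (4.2) is satisfied;*

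(b) *the topology of $E$ is given by a complete norm.*

*Proof.* Corollary 2 of Theorem 4 shows that (b) implies (a). If (b) fails, Theorem 5 provides a counterexample in which $C_2$ is a closed hyperplane. Let $f_i$ be the indicator of $C_i$. Then $f_2$ is compactly epi-Lipschitzian, (4.2) follows from (3.6) by Proposition 2(a), and (4.4) fails.

COROLLARY 2. *Let $E$ be metrizable but not normable, let $C_2$ be a closed convex set with more than one point, and let $x\in C_2$. Then (3.3) holds for every closed set $C_1\ni x$ satisfying (3.6) if and only if $C_2$ is epi-Lipschitzian at $x$.*

*Proof.* Sufficiency is Theorem 3(a). A convex set with non-empty interior is epi-Lipschitzian at each of its points [**11**, Theorem 1(b)]. If $C_2$ is not epi-Lipschitzian at $x$, its interior is therefore empty. Since $T_{C_2}(x)\supset C_2-x\neq\{0\}$, Theorem 5(a) applies.
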